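# When Does Latent Set Prediction Need Gradient Cloning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent set prediction (LSP) matches $N$ predicted vectors in $\mathbb R^C$ to $N$ guiding vectors that encode the targets. Its known convergence guarantee relies on gradient cloning, which copies the task gradient to the guiding vectors. We determine when this device can be dropped. For squared-distance matching and the quadratic task on which LSP was first tested, the probability of convergence without cloning tends to one as the step size $\eta$ vanishes **if and only if $C\ge N$ and the latent loss strength $\gamma$ exceeds twice the curvature of the task loss**. In every other case, an open set of initializations makes two predictions collapse permanently at all small step sizes. We also determine how much cloning is needed for convergence from every initialization. For $L$-smooth Polyak–Łojasiewicz losses and $\gamma\ge L$, cloning a fraction $\kappa$ of the gradient suffices exactly when $\kappa>\eta\gamma/2$.

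## 1 Introduction

A set predictor is trained by pairing its outputs with the ground truths and descending the loss of each pair. In latent set prediction, introduced by Preechakul et al. [1], the pairing is computed between **latent vectors**, which are decoded into predictions, and **guiding vectors**, which encode the targets. This removes the need for a hand-made matching cost and makes teacher forcing affordable.

The price is that the assignment no longer minimizes the task loss. A latent vector that moves toward its target may leave its guiding vector behind and receive another target. Such a **switch** can undo earlier progress. Two remedies are combined in [1]: a latent loss pulls each guiding vector toward its partner, and **gradient cloning** gives it its partner's task gradient. With both, the task loss converges linearly.

The behavior without cloning is known only from experiments. On a Gaussian synthetic task, some trials converge and others reach a plateau. Smaller sets, higher dimensions and stronger latent losses all help [1, Figure 4a]. Can a strong enough latent loss replace cloning, and how must its strength grow with the set size?

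We show that the required strength does not grow at all while the set size is at most the dimension. One element later, no strength is enough. Our contributions are:

1. We prove that, on the synthetic task with squared-distance matching, the small-step convergence probability without cloning tends to one exactly when $\gamma>2$ and $C\ge N$ (Theorem 4.1).
2. We construct permanent failures in all remaining cases. In each, two latent vectors become stuck together between their targets.
3. We prove that the critical fraction of the gradient to clone is $\eta\gamma/2$ for smooth Polyak–Łojasiewicz losses (Theorem 4.2). In particular, reordering the two updates can replace cloning.

## 2 Related works

**Set prediction.** The closest result is Theorem 4.1 of [1], which assumes full cloning. Its proof uses the exponential decay of the distance between matched vectors, which fails without cloning. Unstable assignments have also been studied for detection transformers [2], mostly through new losses and training schemes [3, 4]. A perceptron-type analysis of one-to-one assignment appears in [5]. These works have no moving guiding vectors. We know of no earlier convergence or non-convergence theorem for LSP without cloning.

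**Switching dynamics.** Time stepping followed by rearrangement is a known way to produce sticky particles on the line [6], and our one-dimensional collapse is of that kind. We describe rapid switching by Filippov solutions [7]. Our first Lyapunov function is the mechanical energy of a heavy ball with friction [8], which cannot exclude collapse. The main new ingredient is a second function, which can when $\gamma>2$.

**Borrowed tools.** Lemma A.6 is a robust form of the perceptron cycling theorem [9]. See [10] for recent robust versions; we claim no novelty for this lemma. Lemma A.9 uses the gap function of best-response dynamics [11]. Theorem 4.2 combines the sup-convolution of [12] with an idea from digital filters [13]: a Lyapunov function without cross terms survives any reset that shortens one component of the state.

## 3 Latent Set Prediction with Partial Cloning

### 3.1 Notations

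The latent vectors $s_j$, guiding vectors $g_i$ and targets $y_i$ are the rows of $S,G,Y\in\mathbb R^{N\times C}$. Norms are Euclidean or Frobenius. An **assignment** is a permutation matrix $Q$, where $Q_{ij}=1$ means that $s_j$ is assigned to $g_i$. It is **optimal** if it attains

$$M(S,G)=\min_Q\|QS-G\|^2 .$$

Thus the assignment minimizes the latent loss of [1]. Equation (1) of [1] instead minimizes the sum of the distances, which we call the **unsquared rule**. Our statements concern squared distances unless they mention that rule.

### 3.2 Method

Let $l_i$ be the task loss of target $i$. At step $k$, choose an optimal assignment $P_k$, breaking ties arbitrarily, and let $x_i$ be the latent vector assigned to $g_i$. Then update simultaneously

$$x_i\leftarrow x_i-\eta\nabla l_i(x_i),\qquad g_i\leftarrow g_i+\eta\gamma(x_i-g_i)-\kappa\eta\nabla l_i(x_i). \tag{1}$$

We call $\kappa$ the **cloned fraction**. The update analyzed in [1, Section 4.1] is $\kappa=1$. A sequence generated in this way is a **run**. It **converges** if $\sum_i(l_i(x_i)-\min l_i)\to0$.

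The **synthetic task** has $l_i(x)=\frac12\|x-y_i\|^2$. Without cloning, its dynamics are

$$S_{k+1}=S_k+\eta(P_k^\top Y-S_k),\qquad G_{k+1}=G_k+\eta\gamma(P_kS_k-G_k). \tag{2}$$

We call $(S_0,G_0,Y)$ the **data**. The loss $\frac L2\|x-y_i\|^2$ gives the same dynamics with $\eta L$ and $\gamma/L$ in place of $\eta$ and $\gamma$.

## 4 Convergence analysis

This section explains and states the results. The Appendix contains the complete proofs.

### 4.1 Impact of a switch without cloning

The following heuristic shows where the two thresholds come from. Let $N=2$, and put $u=x_1-x_2$, $v=g_1-g_2$ and $w=y_1-y_2$. The assignment is kept while $\langle u,v\rangle>0$. When this margin is zero, its derivative in the time $t=k\eta$ is

$$\langle w,v\rangle+\gamma\|u\|^2 .$$

A switch replaces $u$ by $-u$, which leaves this derivative unchanged. If it is negative, each assignment immediately makes the other one optimal.

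During this chattering, $v$ decays like $e^{-\gamma t}$ and $\|u\|^2$ like $e^{-2t}$. The positive term therefore catches up when $\gamma>2$. This escape needs a direction in which chattering cannot erase $u$. The task gradients reduce all directions orthogonal to the differences $y_i-y_j$ only at the rate $e^{-t}$. Generically, such a direction exists exactly when $C\ge N$.

### 4.2 Convergence without cloning

A run of (2) **collapses** if $y_1\ne y_2$, the pair $\{s_1,s_2\}$ is assigned to $\{g_1,g_2\}$ from some step on, and

$$\limsup_{k\to\infty}\|s_1-s_2\|\le\eta\|y_1-y_2\|.$$

For $\eta<1$, the lower limit of its task loss is then at least $\frac14(1-\eta)^2\|y_1-y_2\|^2$.

**Theorem 4.1.** *Consider (2) with $N\ge2$, $C\ge1$ and $\gamma>0$.*

*(a) If $\gamma>2$ and $C\ge N$, then for Lebesgue-almost all data there is $\eta_0>0$ such that every run with $\eta<\eta_0$ switches finitely often and converges at a linear rate.*

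*(b) If $\gamma\le2$ or $C<N$, there are a nonempty open set of data and $\eta_0>0$ such that every run from this set with $\eta<\eta_0$ collapses. For $\gamma\le2$ and $C\ge2$, this also holds under the unsquared rule.*

Draw the data from a standard normal distribution, as in [1], and fix a measurable tie-breaking rule. In case (a), dominated convergence shows that the failure probability tends to zero with $\eta$. In case (b), it stays above the probability of the open set.

### 4.3 Convergence with partial cloning

We now allow the losses considered in [1]. Each $l_i$ has an $L$-Lipschitz gradient and satisfies the **Polyak–Łojasiewicz** (PL) condition $\|\nabla l_i\|^2\ge2\mu(l_i-\min l_i)$ for some $\mu>0$.

**Theorem 4.2.** *Consider (1) with $\gamma\ge L$, $0<\eta\gamma\le1$ and $0\le\kappa<1$.*

*(a) If $\kappa>\eta\gamma/2$, every run converges at a linear rate, for all $N$ and $C$.*

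*(b) If $\kappa\le\eta\gamma/2$, any two strongly convex $L$-smooth losses with distinct minimizers admit a non-convergent run that switches at every step. If $\kappa<\eta\gamma/2$, this run attracts an open set of initializations. Part (b) also holds under the unsquared rule.*

For $\eta\gamma<1$, the choice $\kappa=\eta\gamma$ turns the second update in (1) into $g_i\leftarrow g_i+\eta\gamma(x_i^{\rm new}-g_i)$. It is therefore enough to update the latent vectors first and evaluate the latent loss afterwards.

## 5 Limitation

Like the analysis in [1], ours updates the vectors directly, without neural networks. We treat the one-sided latent loss ($\beta=0$ in [1]) and report no experiments.

Theorem 4.1 concerns the isotropic quadratic loss. It does not estimate $\eta_0$ or the failure probability, which may be small. The dependence of $\eta_0$ on the data in part (a) is unavoidable by Theorem 4.2(b). For the unsquared rule, we prove only the negative statements that mention it.

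## 6 Conclusion

On the synthetic task with squared-distance matching, the latent loss alone is reliable at small steps exactly when its strength exceeds twice the task curvature and the dimension is at least the set size. For smooth PL losses, convergence from every initialization requires cloning only a fraction of the gradient of the order of the step size.

# Appendix

## A Proofs

### A.1 Recall of the setup

Sections A.1–A.4 concern (2) with $\eta<\min\{1/2,1/\gamma\}$. Each update is a convex combination, so all vectors remain in the convex hull of the data.

Optimal assignments are the maximizers of $\langle Q,GS^\top\rangle$. We also call their convex combinations optimal. By Birkhoff's theorem, these are the maximizers among doubly stochastic matrices. Since there are finitely many assignments, anything optimal at a state close enough to $(S,G)$ is optimal at $(S,G)$.

**Lemma A.1.** *Suppose the latent and guiding vectors lie in balls of radius $r$ whose centers are more than $4r$ apart, and each ball contains equally many vectors of each kind. Under either rule, every optimal assignment pairs vectors within balls. If each $y_i$ lies in the ball of $g_i$, this remains true at all later steps.*

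*Proof.* Remove all pairs that join different balls and rematch their members within balls. This replaces distances above $2r$ by distances at most $2r$. The second claim follows from convexity of the balls. $\square$

Define the energy $E=\gamma M(S,G)+\|G-Y\|^2$. We place step $k$ at time $k\eta$ and interpolate linearly.

**Lemma A.2.** *Every sequence of runs with convergent data and $\eta\to0$ has a subsequence that converges locally uniformly to a bounded Lipschitz path. For some measurable $P(t)$, optimal at $(S(t),G(t))$, this path satisfies almost everywhere*

$$\dot S=P^\top Y-S,\qquad \dot G=\gamma(PS-G), \tag{3}$$

$$\dot E\le-2\gamma(\gamma+1)M. \tag{4}$$

*Proof.* Apply Arzelà–Ascoli to the paths and weak-* compactness to the functions $P_{\lfloor t/\eta\rfloor}$. Double stochasticity, the integrated form of (2), and the identity $\langle P_k,G_kS_k^\top\rangle=\max_Q\langle Q,G_kS_k^\top\rangle$ all pass to the limit. This gives (3).

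Put $R=P_kS_k-G_k$. Then

$$P_kS_{k+1}-G_{k+1}=R-\eta(G_k-Y)-\eta(1+\gamma)R,\qquad G_{k+1}-Y=G_k-Y+\eta\gamma R.$$

Rematching can only lower the cost, and the first-order cross terms in $E$ cancel. Hence $E_{k+1}\le E_k-2\eta\gamma(\gamma+1)M_k+O(\eta^2)$. Summing over any time interval and passing to the limit gives (4). $\square$

We call such a path a **limit flow**.

### A.2 Convergence when $\gamma>2$ and $C\ge N$

We first show that every limit flow settles, possibly with several vectors at one point.

**Lemma A.3.** *Every limit flow converges to a state $(S_*,G_*)$ with $M(S_*,G_*)=0$. Each row of $G_*$ is the mean of a subset of the targets.*

*Proof.* By (4), $M$ is integrable in time. It is also Lipschitz, so $M\to0$ and $\|\dot G\|\le\gamma\sqrt M\to0$.

Let $(S(t_n),G(t_n))\to(S_*,G_*)$ with $t_n\to\infty$. Then $G\to G_*$ uniformly on $[t_n,t_n+1]$. On these intervals $S$ is continuous and approaches the finite set of row permutations of $G_*$, so $S\to S_*$ uniformly too. For large $n$, every optimal $Q$ on the interval therefore satisfies $QS_*=G_*$.

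Fix a row value $c$ of $G_*$, and let $I=\{i:g_{*i}=c\}$ and $I'=\{j:s_{*j}=c\}$. On these intervals,

$$\sum_{j\in I'}\dot s_j=\sum_{i\in I}y_i-\sum_{j\in I'}s_j.$$

Integrating and letting $n\to\infty$ gives $|I|c=\sum_{i\in I}y_i$. Thus only finitely many limit points are possible. The limit points of a bounded continuous path form a connected set, so there is only one. $\square$

The next lemma is the key step, and it is where we need $\gamma>2$.

**Lemma A.4.** *Let $\gamma>2$. Every limit flow satisfies*

$$\int_0^\infty e^{2t}\max_{Q\ \mathrm{optimal}}\big\|\gamma(QS-G)+G-G_*\big\|^2\,dt<\infty.$$

*Proof.* After some time $t_0$, every optimal $Q$ satisfies $QS_*=G_*$. Hence $\hat S=S-S_*$, $\hat G=G-G_*$ and $\hat Y=Y-G_*$ satisfy (3) for $t\ge t_0$. For any optimal $Q$, the residual $R=QS-G$ equals $Q\hat S-\hat G$ and has $\|R\|^2=M$. It follows that

$$
\begin{aligned}
\tfrac{d}{dt}\|\hat S\|^2&=2\langle P\hat S,\hat Y\rangle-2\|\hat S\|^2,\\
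\tfrac{d}{dt}\langle\hat G,\hat Y\rangle&=\gamma\langle P\hat S,\hat Y\rangle-\gamma\langle\hat G,\hat Y\rangle,\\
\tfrac{d}{dt}\|\hat G\|^2&=\gamma\big(\|\hat S\|^2-\|\hat G\|^2-M\big).
\end{aligned}
$$

Define

$$\hat E=\gamma M+\|\hat G\|^2-2\langle\hat G,\hat Y\rangle,\qquad J=\gamma\|\hat S\|^2-(\gamma-2)\|\hat G\|^2-2\langle\hat G,\hat Y\rangle.$$

The function $\hat E=E-\|\hat Y\|^2$ decreases to zero, so it is nonnegative. The three derivatives above give

$$\dot J=-\gamma J+\gamma(\gamma-2)M, \tag{5}$$

and hence $J(t)\ge J(t_0)e^{-\gamma(t-t_0)}$. Since $\|\hat S\|=\|R+\hat G\|$, we also have $\hat E-J=-2\gamma\langle R,\hat G\rangle-\|\hat G\|^2$.

Let $W=\hat E+\frac{2}{\gamma-2}J$. By (4) and (5), for every optimal $Q$,

$$\dot W+2W\le-2\gamma^2M+2(\hat E-J)=-2\|\gamma R+\hat G\|^2.$$

Because $\gamma>2$, the lower bounds on $\hat E$ and $J$ show that $e^{2t}W$ is bounded below. Multiplying the last inequality by $e^{2t}$ and integrating proves the lemma. $\square$

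*Proof of Theorem 4.1(a).* Since $C\ge N$, some nonzero $\zeta$ is orthogonal to all $y_i-y_j$. For almost all data, the targets are distinct and $z=S_0\zeta\in\mathbb R^N$ has distinct entries. Translate all vectors so that $Y\zeta=0$.

Suppose the conclusion fails for a sequence of runs with $\eta\to0$, and take a limit flow. Lemma A.3 gives $G_*\zeta=0$. By (3), $S\zeta=e^{-t}z$, and $h=\frac{\gamma-1}{\gamma}e^tG\zeta$ satisfies $\dot h=(\gamma-1)(Pz-h)$. In particular, $h$ is bounded and Lipschitz. Moreover,

$$\big(\gamma(QS-G)+G-G_*\big)\zeta=\gamma e^{-t}(Qz-h),$$

so Lemma A.4 gives

$$\int_0^\infty\max_{Q\ \mathrm{optimal}}\|Qz-h\|^2\,dt<\infty.$$

The distance from $h$ to the finite set $\{Qz\}$ is thus Lipschitz and square integrable, so it tends to zero. The points $Qz$ are distinct, so $h\to Q_0z$ for a single $Q_0$.

At large times, the last integrand exceeds a positive constant whenever $P(t)\ne Q_0$. Hence $\int\|P-Q_0\|\,dt<\infty$, and (3) gives $S\to Q_0^\top Y$ and $G\to Y$.

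Take balls around the targets, small enough for Lemma A.1. At some finite time, the $i$th rows of $Q_0S$ and $G$ lie strictly inside the ball around $y_i$, for every $i$. The same is true of all sufficiently late runs in the subsequence. By Lemma A.1 they never switch again, and their task loss is multiplied by $(1-\eta)^2$ at each later step. This is a contradiction. $\square$

### A.3 Collapse of a pair

Write $w=y_1-y_2$, $v=g_1-g_2$ and $m=s_1+s_2-g_1-g_2$. The dynamics commute with scaling, so we normalize $\|w\|=1$. Let $\delta$ be the initial value of $\|s_1-s_2\|$.

**Lemma A.5.** *For all $\gamma,c>0$ there is $\varepsilon>0$ with the following property. Suppose that $\eta\le\varepsilon$, that $-\langle v_0,w\rangle\ge\max\{c,\|v_0\|/2\}$, and that either*

1. *$\gamma\le2$ and $\delta^2\le\varepsilon$, or*
2. *$\delta^2\le\varepsilon\eta$.*

*If $\{s_1,s_2\}$ is assigned to $\{g_1,g_2\}$ at all steps before $k$, then at step $k$*

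$$\|s_1-s_2\|\le9\delta(1-\eta)^k+\eta.$$

*The same holds under the unsquared rule if $|\langle m,w\rangle|\le\|m\|/8$ throughout.*

*Proof.* Put $\lambda=1-\eta$ and $\nu=1-\eta\gamma$. Write $u_k=x_1-x_2=p_kw+z_k$ with $z_k\perp w$. Then

$$u_{k+1}=\pm(\lambda u_k+\eta w),\qquad v_{k+1}=\nu v_k+\eta\gamma u_k.$$

Thus $\|z_k\|\le\delta\lambda^k$, and it suffices to prove by induction that $|p_k|\le8\delta\lambda^k+\eta$. Assume this up to step $k$, and that the pair is still assigned to $\{g_1,g_2\}$ at step $k$.

The vector $\psi_j=\frac12p_j^2w+p_jz_j$ is unchanged by a switch. It satisfies

$$\|\psi_j\|\le\|u_j\|^2,\qquad \psi_{j+1}=\lambda^2\psi_j+\eta\lambda u_j+\tfrac12\eta^2w.$$

Eliminating $u_j$ from the recursion for $v$ and summing gives

$$v_k=\underbrace{\nu^kv_0-(1-\nu^k)\frac{\eta}{2\lambda}w}_{\bar v_k}+\frac\gamma\lambda\Big[\psi_k-\nu^k\psi_0+(\nu-\lambda^2)\sum_{j<k}\nu^{k-1-j}\psi_j\Big].$$

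By induction, $\|\psi_j\|=O(\delta^2\lambda^{2j}+\eta^2)$. We also have

$$(\nu-\lambda^2)\sum_{j<k}\nu^{k-1-j}\lambda^{2j}=\nu^k-\lambda^{2k},\qquad \frac{|\nu-\lambda^2|}{1-\nu}\le\frac{\gamma+2}{\gamma}.$$

Hence $\|v_k-\bar v_k\|=O(\delta^2\nu^k+\delta^2\lambda^{2k}+\eta^2)$, with a constant depending only on $\gamma$.

In both cases of the lemma, this error is $O(\varepsilon(\nu^k+\eta))$. Case 2 is immediate. In case 1, use $\nu\ge1-2\eta$ and $\lambda^{2k}-(1-2\eta)^k\le\eta^2/(1-\lambda^2)\le\eta$.

For $\eta\le c$, the main term satisfies $-\langle\bar v_k,w\rangle\ge\frac12\max\{\|\bar v_k\|,\ c\nu^k+\eta\}$. For small $\varepsilon$ we conclude that

$$-\langle v_k,w\rangle\ge\|v_k\|/4>0. \tag{6}$$

We claim that some $v'$ satisfies $\langle u_k,v'\rangle\ge0$ and $-\langle v',w\rangle\ge\|v'\|/8>0$. For squared distances, optimality against a swap allows $v'=v_k$.

For the unsquared rule, drop the index $k$ and let $a(x)=\frac12(\|m+x\|+\|m-x\|)\ge\max\{\|m\|,\|x\|\}$. When $a(x)>0$, the parallelogram law gives

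$$a(x)^2+\langle m,x\rangle^2/a(x)^2=\|m\|^2+\|x\|^2.$$

Optimality against a swap says that $a:=a(u+v)\ge a(u-v)$, and $a>0$ because $v\neq0$. The function $r\mapsto r+\langle m,x\rangle^2/r$ increases for $r\ge|\langle m,x\rangle|$. Therefore $a^2+\langle m,x\rangle^2/a^2\ge\|m\|^2+\|x\|^2$ for $x=u-v$, with equality for $x=u+v$. Subtracting gives $\langle u,v'\rangle\ge0$ for $v'=v-\langle v,m\rangle m/a^2$. Since $\|v'\|\le\|v\|$ and $|\langle v'-v,w\rangle|\le\|v\|/8$, the claim follows from (6).

The claim implies $p_k\le8\|z_k\|\le8\delta\lambda^k$. If $p_k\ge0$, then $|p_{k+1}|=\lambda p_k+\eta\le8\delta\lambda^{k+1}+\eta$. If $p_k<0$, then $|p_{k+1}|\le\max\{\eta,\lambda|p_k|\}$, which gives the same bound. $\square$

*Proof of Theorem 4.1(b) when $C=1$ or $\gamma\le2$.* By Lemma A.1, a bounded open set of collapsing data extends to any larger $N$: put each additional triple $(s_i,g_i,y_i)$ in its own distant ball. We may therefore take $N=2$.

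If $C=1$, take any data with $v_0w<0$. Since $u_kv_k\ge0$, the sign of $v_k$ never changes. Thus $p_k\le0$ and $|p_{k+1}|\le\max\{\eta,\lambda|p_k|\}$, which gives collapse.

If $C\ge2$ and $\gamma\le2$, let $e_1,e_2$ be coordinate vectors. Take a small neighborhood of the data $s_1=s_2=0$, $y_{1,2}=e_2\pm e_1/2$, $g_i=-y_i$. We have

$$m_{k+1}=\nu m_k+\eta\lambda^k(y_1+y_2-s_1-s_2)\big|_{k=0},$$

so $m_k$ stays in a narrow convex cone around $e_2$. Case 1 of Lemma A.5 applies under both rules. $\square$

### A.4 Collapse when $C<N$

It remains to treat $\gamma>2$ and $C\ge2$. As above, we may take $N=C+1$. We make $s_1$ and $s_2$ chatter among all the targets until they are within $O(\eta)$ of each other. The other latent vectors then leave, and case 2 of Lemma A.5 traps the pair. The first lemma keeps the pair together during the transition.

**Lemma A.6.** *Let $\mathcal W$ be a finite nonempty set of nonzero vectors in a $C$-dimensional Euclidean space. There are $\varepsilon,K>0$ such that the following holds for all $\eta\in(0,1)$. If $u_{k+1}=(1-\eta)u_k+\eta w_k$, where $w_k\in\mathcal W$ and $\langle u_k,w_k\rangle\le\varepsilon\|u_k\|$, then $\|u_k\|\le K(\|u_0\|+\eta)$.*

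*Proof.* Let $V$ range over the spans of subsets of $\mathcal W$, including $\{0\}$, and let $d_V$ be the distance to $V$. Let $a$ be the least nonzero value of $d_V(w)$ and $b$ the largest value of $\|w\|$, over $w\in\mathcal W$. Working downward, choose $\frac12=\varepsilon_C>\dots>\varepsilon_0=0$, and then $\varepsilon>0$, so that

$$a\sqrt{\varepsilon_{j+1}-\varepsilon_j}>\varepsilon+b\sqrt{\varepsilon_j}\qquad(0\le j<C).$$

Define a norm by $\Psi(u)^2=\max_V d_V(u)^2/(1-\varepsilon_{\dim V})$.

Suppose that $\Psi(u)=1$ and $\langle u,w\rangle\le\varepsilon\|u\|$. Let $V$, of dimension $j$, attain the maximum. Write $u=u'+u''$ with $u'\in V$ and $u''\perp V$. Then $\|u''\|^2=1-\varepsilon_j$ and $\|u\|\le1$, so $\langle u'',w\rangle\le\varepsilon+b\sqrt{\varepsilon_j}$. If $w\notin V$, then

$$1-\varepsilon_{j+1}\ge d_{V+\mathbb Rw}(u)^2=1-\varepsilon_j-\langle u'',w\rangle^2/d_V(w)^2 .$$

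Together, these inequalities force $\langle u'',w\rangle<0$.

For each maximizing $V$, the function $d_V$ is therefore either constant along $w$ or strictly decreasing along $w$ near $u$. No other subspace attains the maximum near $u$. By compactness, there is $r>0$ such that $\Psi(u+tw)\le\Psi(u)$ for all such $u,w$ and all $0\le t\le r$.

By homogeneity, either $\Psi(u_{k+1})\le\Psi(u_k)$ or $\Psi((1-\eta)u_k)<\eta/r$. In the second case, $\Psi(u_{k+1})=O(\eta)$. $\square$

We now define the data. Let $n=C-1$ and write $\mathbb R^C=\mathbb R^2\oplus\mathbb R^{n-1}$, with basis $e_1,e_2$ of the first factor. Let $q_3,\dots,q_N\in\mathbb R^{n-1}$ be the projections of the standard basis of $\mathbb R^n$ onto its zero-sum hyperplane. Set

$$B=\gamma\begin{pmatrix}1&-1\\-1&2\end{pmatrix}\oplus200\gamma I,\qquad\|x\|_B^2=\langle x,Bx\rangle.$$

For $0<\rho\le1$, the data $\omega_\rho$ are given by the following table. Note that $g_i=-By_i$ and that the targets are affinely independent.

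| Index | $s_i$ | $g_i$ | $y_i$ |
|---|---|---|---|
| $1$ | $0$ | $\gamma e_2$ | $-e_1-e_2$ |
| $2$ | $0$ | $-\gamma e_2$ | $e_1+e_2$ |
| $i\ge3$ | $\rho e_2$ | $\gamma(e_2-e_1)-20\gamma q_i$ | $e_1+q_i/10$ |

The optimal matrices at $\omega_\rho$ form the face $\mathcal F=\{P:P_{2j}=0\text{ for }j\ge3\}$ of the doubly stochastic matrices. Let $\mathcal T$ be the span of $\mathcal F-\mathcal F$. For $D\in\mathcal T$, put $\delta_i=\sum_{j\ge3}D_{ij}$, so that $\delta_2=0$ and $\sum_i\delta_i=0$.

The score matrix $H=GS^\top$ satisfies

$$H_{k+1}=H_k+\eta\big(\mathcal AP_k-(1+\gamma)H_k\big)+O(\eta^2), \tag{7}$$

where $\mathcal AP=\gamma PSS^\top+GY^\top P$ is evaluated at the current state. Along (3), $\dot H=\mathcal AP-(1+\gamma)H$. We will use

$$\langle D,\mathcal AP\rangle=\gamma\langle DS,PS\rangle+\langle D^\top G,P^\top Y\rangle. \tag{8}$$

**Lemma A.7.** *At $\omega_\rho$, the form (8) is symmetric and negative definite on $\mathcal T$. If $\rho<1$, some $P^\theta$ in the relative interior of $\mathcal F$ satisfies $\mathcal AP^\theta\perp\mathcal T$.*

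*Proof.* Symmetry follows from $G=-YB$. For $D\in\mathcal T$, let $\sigma=\sum_{i\ge3}(\delta_i+\delta_1/n)^2$. Then

$$\|DS\|^2=\rho^2\big((1+\tfrac1n)\delta_1^2+\sigma\big),\qquad\Big\|\sum_i\delta_iy_i\Big\|_B^2=2\gamma(\delta_1^2+\sigma).$$

The last $n$ rows of $D^\top Y$ sum to $\sum_i\delta_iy_i$, and the first two sum to its negative. By Cauchy–Schwarz,

$$\|D^\top Y\|_B^2\ge\gamma(1+\tfrac2n)(\delta_1^2+\sigma)\ge\tfrac{n+2}{n+1}\gamma\|DS\|^2.$$

Thus $\langle D,\mathcal AD\rangle=\gamma\|DS\|^2-\|D^\top Y\|_B^2\le-\|D^\top Y\|_B^2/(n+2)$. By affine independence, this is negative for $D\ne0$.

Define $P^\theta\in\mathcal F$ by the following entries.

| | $j\le2$ | $j\ge3$ |
|---|---|---|
| $i=1$ | $(1-\theta)/2$ | $\theta/n$ |
| $i=2$ | $1/2$ | $0$ |
| $i\ge3$ | $\theta/(2n)$ | $(1-\theta/n)/n$ |

Substituting in (8) gives

$$\langle D,\mathcal AP^\theta\rangle=\gamma\delta_1\Big[-\rho^2\big(1-\theta(1+\tfrac1n)\big)+1-\theta(1+\tfrac2n)\Big].$$

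For $\rho<1$, the bracket is positive at $\theta=0$ and negative at $\theta=1$. It therefore vanishes at some $\theta\in(0,1)$. $\square$

**Lemma A.8.** *Fix $\rho<1$ and $t_1>0$. There are a neighborhood of $\omega_\rho$ and a constant $K$ such that, for small $\eta$, every run started there has $\|s_1-s_2\|\le K\eta$ at some step $k\le t_1/\eta$.*

*Proof.* Let $\xi_k$ be the orthogonal projection of $H_k$ onto $\mathcal T$. This projection vanishes at $\omega_\rho$. Let $\mathcal A_0$ be the operator on $\mathcal T$ representing (8) at $\omega_\rho$, and put $\|\xi\|_*^2=-\langle\xi,\mathcal A_0^{-1}\xi\rangle$.

Within a small distance $r$ of $\omega_\rho$, we have $P_k\in\mathcal F$. By (7) and Lemma A.7,

$$\xi_{k+1}=\xi_k+\eta\mathcal A_0(P_k-P^\theta)+O(\eta r+\eta^2).$$

Since $P_k$ maximizes $\langle\cdot,\xi_k\rangle$ on $\mathcal F$ and $P^\theta$ is relatively interior, $\langle P_k-P^\theta,\xi_k\rangle$ is at least a fixed positive multiple of $\|\xi_k\|_*$. For small $r$ and $\eta$, we obtain constants $c,K'>0$ with

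$$\|\xi_{k+1}\|_*^2\le\|\xi_k\|_*^2-c\eta\|\xi_k\|_*+K'\eta^2.$$

So $\|\xi_k\|_*$ falls by at least $c\eta/4$ per step until it is at most $2K'\eta/c$. Speeds are bounded. For data close enough to $\omega_\rho$, this level is therefore reached before time $t_1$ and before the run leaves the $r$-neighborhood.

For any $i\neq j$, the space $\mathcal T$ contains the matrix with entries $1$ at $(i,1),(j,2)$, entries $-1$ at $(i,2),(j,1)$, and zeros elsewhere. Hence $\langle g_i-g_j,s_1-s_2\rangle=O(\eta)$ at that step. The differences $g_i-g_j$ span $\mathbb R^C$, uniformly near $\omega_\rho$, which proves the lemma. $\square$

**Lemma A.9.** *Equation (3), with $P(t)$ optimal, has a unique solution from $\omega_1$. For $t>0$, every optimal assignment along it pairs $\{s_1,s_2\}$ with $\{g_1,g_2\}$. It has $s_1=s_2=0$ and $g_1=-g_2=\gamma e^{-\gamma t}e_2$, and all other latent and guiding vectors tend to $e_1$.*

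*Proof.* Solve (3) with the constant matrix $P^0$, the case $\theta=0$ above. The first two latent and guiding vectors are as stated. For $i\ge3$,

$$s_i=z:=(1-e^{-t})e_1+e^{-t}e_2,\qquad g_i=g_1+d-20\gamma e^{-\gamma t}q_i,$$

where $\dot d=\gamma(z-d)$ and $d(0)=-\gamma e_1$. Put $\chi=\langle d,z\rangle$ and $\phi=\gamma\|z\|^2+\langle d,e_1\rangle$. Both vanish at $t=0$, and

$$\dot\chi=\phi-(1+\gamma)\chi,\qquad\dot\phi=-\gamma\phi+3\gamma\langle z,e_1\rangle+\gamma(\gamma-2)\|z\|^2.$$

Thus $\phi,\chi>0$ for $t>0$, which gives $\langle g_i,z\rangle=\langle g_1,z\rangle+\chi>\langle g_1,z\rangle>\langle g_2,z\rangle$ for $i\ge3$. The optimal assignments are therefore exactly those preserving the two blocks. In particular, $P^0$ is optimal. Call this the reference solution.

Two facts hold along it. First, for $P\in\mathcal F$ and $D=P-P^0$, formula (8) gives

$$\langle D,\mathcal AP^0\rangle=-\delta_1\phi\le0.$$

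Second, $\mathcal A$ is negative definite on the span of differences of optimal matrices. At $t=0$ this is Lemma A.7. For $t>0$ such a difference $D$ is block diagonal, so $DS=0$ and $\langle D,\mathcal AD\rangle=-e^{-\gamma t}\|D^\top Y\|_B^2$.

Suppose another solution agrees with the reference up to time $t_0$, and put $D(t)=P(t)-P^0$. On a short interval $[t_0,t_0+\tau]$, the matrix $P(t)$ is optimal at time $t_0$. By (3), the two solutions differ there by $O(\int_{t_0}^t\|D\|)$.

Along the second solution, let $\Gamma=\max_Q\langle Q-P^0,H\rangle\ge0$. Then $\Gamma(t_0)=0$. Almost everywhere $\dot\Gamma=\langle D,\dot H\rangle$, because $t'\mapsto\Gamma(t')-\langle D(t),H(t')\rangle$ has a minimum at $t$. The two facts give constants $c,K>0$ such that

$$\dot\Gamma=\langle D,\mathcal AD\rangle+\langle D,\mathcal AP^0\rangle-(1+\gamma)\Gamma\le-c\|D\|^2+K\|D\|\int_{t_0}^t\|D\|.$$

Integration and Cauchy–Schwarz yield $0\le(K\tau/2-c)\int_{t_0}^{t_0+\tau}\|D\|^2$. For small $\tau$ this forces $D=0$ almost everywhere. The two solutions therefore never separate. $\square$

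*Proof of Theorem 4.1(b), remaining case.* Let $y_i^\circ$ denote the targets in the table. For nearby targets, affine independence gives a linear map $\Lambda$ near the identity with $\Lambda(y_i^\circ-y_j^\circ)=y_i-y_j$.

If $s_1,s_2$ are assigned to $g_i,g_j$, then $u=\Lambda^{-1}(s_1-s_2)$ is updated to $(1-\eta)u+\eta(y_i^\circ-y_j^\circ)$. Optimality gives $\langle\Lambda u,g_i-g_j\rangle\ge0$. While $(G,Y)$ stays in a small open neighborhood $\mathcal N$ of its value in the table, $g_i-g_j$ is close to $-B(y_i^\circ-y_j^\circ)$. Lemma A.6 then applies to $u$ in the inner product defined by $B$.

Choose $t_1>0$ so that the reference solution stays in $\mathcal N$ on $[0,t_1]$. Choose $t_2>t_1$ so that, at time $t_2$, each of its vectors is at distance less than $1/100$ from its limit. By Lemmas A.2 and A.9, runs converge to the reference uniformly on bounded intervals as their data tend to $\omega_1$ and $\eta\to0$. Hence there is a small open neighborhood $U$ of $\omega_1$ such that, for small $\eta$, every run from $U$ has the following properties.

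1. It stays in $\mathcal N$ up to time $t_1$.
2. It assigns $\{s_1,s_2\}$ to $\{g_1,g_2\}$ on $[t_1,t_2]$.
3. At step $\lceil t_1/\eta\rceil$, it satisfies the hypothesis on $v$ in Lemma A.5 with a fixed $c$. Indeed, the reference has an angle of $135^\circ$ between $v$ and $w$.
4. At step $\lceil t_2/\eta\rceil$, the vectors $s_1,s_2,g_1,g_2$ are within $1/50$ of $0$, and the other latent and guiding vectors are within $1/50$ of $e_1$.

Pick $\rho<1$ with $\omega_\rho\in U$, and intersect $U$ with the neighborhood from Lemma A.8. For runs from this open set, Lemmas A.8 and A.6 give $\|s_1-s_2\|=O(\eta)$ at step $\lceil t_1/\eta\rceil$. For small $\eta$, case 2 of Lemma A.5 then keeps this distance $O(\eta)$ as long as the pair is assigned to $\{g_1,g_2\}$.

It remains to show that this lasts forever. We show by induction that, after time $t_2$, the two groups stay in the balls of radius $1/5$ around $0$ and $e_1$. While they do, Lemma A.1 keeps the assignment within groups. The second ball contains its targets, so its vectors remain inside. The midpoint of $s_1,s_2$ moves along a segment toward $(y_1+y_2)/2$, which is close to $0$, and their distance is $O(\eta)$. So they remain in the first ball, and by convexity so do $g_1,g_2$. Lemma A.5 now applies at all later steps, and the run collapses. $\square$

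### A.5 Impact of partial cloning

*Proof of Theorem 4.2(a).* Let $f(X)=\sum_i(l_i(x_i)-\min l_i)$, $b=\eta\gamma$ and $\tau=\kappa/\gamma$. Then $\tau>\eta/2$ and $\tau L<1$. Define

$$\tilde f(Z)=\max_X\Big\{f(X)-\frac{\|X-Z\|^2}{2\tau}\Big\}.$$

The objective is strongly concave. Its maximizer is determined by $Z=X-\tau\nabla f(X)$, and the envelope theorem gives $\nabla\tilde f(Z)=\nabla f(X)$. Therefore

$$0\le\tilde f(Z)\le f(X)\le\|\nabla\tilde f(Z)\|^2/(2\mu). \tag{9}$$

If $z$ is the difference of two arguments of $\tilde f$ and $d$ is the difference of their gradients, then $\|d\|\le L\|z+\tau d\|$. So $\nabla\tilde f$ is Lipschitz. For $z\ne0$, write $d=-rz+d^\perp$ with $d^\perp\perp z$. Since $\tau L<1$, the same inequality gives $|r|\le L|1-\tau r|$, and hence $r\le\ell:=L/(1+\tau L)$. That is,

$$\langle d,z\rangle\ge-\ell\|z\|^2. \tag{10}$$

At step $k$, write $X=P_kS_k$, $G=G_k$, $R=X-G$, $D=\nabla f(X)$ and $\Delta=G_{k+1}-G$. By (1), $R=\Delta/b+\tau D$, so $D=\nabla\tilde f(G+\Delta/b)$. Apply (10) to the points $G+\Delta/b$ and $G+t\Delta$, and integrate over $t\in[0,1]$. This gives

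$$\tilde f(G+\Delta)-\tilde f(G)\le\langle D,\Delta\rangle+\ell\big(\tfrac1b-\tfrac12\big)\|\Delta\|^2.$$

Before rematching, the new residual is $R'=R-\eta D-\Delta$. With $c=1/\gamma+\tau-\eta>0$,

$$\|R\|^2-\|R'\|^2=\big(\tfrac2b-1\big)\|\Delta\|^2+\eta(2\tau-\eta)\|D\|^2+2c\langle D,\Delta\rangle.$$

Let $V_k=M(S_k,G_k)+2c\tilde f(G_k)$. Rematching gives $M(S_{k+1},G_{k+1})\le\|R'\|^2$, so

$$V_k-V_{k+1}\ge\big(\tfrac2b-1\big)(1-c\ell)\|\Delta\|^2+\eta(2\tau-\eta)\|D\|^2.$$

Both coefficients are positive, since $2\tau>\eta$ and $cL\le1+\tau L-\eta L<1+\tau L$.

Finally, $R$ and $\nabla\tilde f(G)$ are both $O(\|\Delta\|+\|D\|)$. By (9), $V_k=O(V_k-V_{k+1})$, so $V_k$ decays geometrically. So does the task loss, because $f(X)\le\|D\|^2/(2\mu)=O(V_k)$. $\square$

*Proof of Theorem 4.2(b).* Since $\eta L\le1$, the maps $F_i(x)=x-\eta\nabla l_i(x)$ are contractions. There are therefore points with $F_1(a_1)=a_2$ and $F_2(a_2)=a_1$. They are distinct, since otherwise the two losses would share a minimizer. In particular, $\nabla l_i(a_i)\ne0$.

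Put $\theta=\kappa/(\eta\gamma)\le\frac12$, and start from

$$x_i=a_i,\qquad g_1=a_1+\theta(a_2-a_1),\qquad g_2=a_2+\theta(a_1-a_2).$$

Each $g_i$ is at least as close to $a_i$ as to the other point, so this assignment is optimal under both rules. One step of (1) fixes both guiding vectors and exchanges the positions of the latent vectors. A switch restores the same matched state, and the excess task loss stays at a positive constant.

If $\theta<\frac12$, the switch is strictly optimal for all nearby states. Near this state, the matched variables evolve by

$$(x_1,x_2)\mapsto(F_2(x_2),F_1(x_1)),\qquad g_i\mapsto(1-\eta\gamma)g_i+\eta\gamma\big((1-\theta)x_i+\theta F_i(x_i)\big).$$

This map is a contraction in the norm $\|X\|+\varepsilon\|G\|$ for small $\varepsilon>0$. A neighborhood of the state is therefore invariant and attracted to it. $\square$
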